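# Intersections of Two Terminal-Free E-Pattern Languages Are Learnable Only over One Letter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reidenbach proved that terminal-free E-pattern languages can be inferred from positive data whenever the alphabet has at least three letters. We show that this theorem does not survive a single intersection. Fix a pattern $\beta$ that has at least one variable and in which every variable occurs at least twice, for instance $xx$. Then the intersections of $L(\beta)$ with the terminal-free E-pattern languages are not inferrable over any alphabet with at least two letters, finite or infinite, even by a finite team of learners. If some variable occurs exactly once in $\beta$, they are inferrable, provided that the alphabet has at least three letters and one of them does not occur in $\beta$.

## 1 Introduction

A *pattern*, in the sense of Angluin (cf. [Ang79]), is a string of variables and terminal symbols. It describes the words obtained by replacing each variable, at all of its occurrences, with one and the same string of terminals. If the empty string is an admissible replacement, as proposed by Shinohara (cf. [Shi82]), the resulting set is an *E-pattern language*. Thus $x\,\mathtt a\,y\,x$ generates $\mathtt{babb}$ and $\mathtt a$, but not $\mathtt{ba}$. The pattern $xx$, which is *terminal-free*, generates the squares.

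Whether such languages can be learned from positive data in Gold's model (cf. [Gol67]) depends on the alphabet. Mitchell showed that the full class is learnable over unary and over infinite alphabets (cf. [Mit98]). Reidenbach proved that the terminal-free subclass is not learnable over two letters (cf. [Rei02]), but is learnable over three or more (cf. [Rei04]). His positive proof sets one letter aside as a *marker* and places it in the image of a single variable. He later showed that the full class is not learnable over three or four letters (cf. [Rei08]). Recently, Mousawi and Zilles obtained a negative result for equal-length relational patterns over two letters (cf. [MZ26]). All of these negative results exploit a shortage of letters.

It is natural to ask whether the positive results extend to combinations of patterns. For Angluin's non-erasing patterns they do: that class has finite elasticity, a sufficient condition for learnability that is preserved under pairwise unions and intersections (cf. [Wri89], [MS93]). Intersections of E-pattern languages have been studied from a language theoretical point of view by Day, Reidenbach and Schmid (cf. [DRS17]). To our knowledge, their learnability has not been determined.

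We prove that intersections of two terminal-free E-pattern languages are learnable only over a unary alphabet. The failure already occurs when one of the two languages is fixed and known to the learner, and *every* terminal-free E-pattern language other than the set of all words can play this role. Hence neither Reidenbach's theorem nor Mitchell's theorem for infinite alphabets extends to intersections. We also allow terminals in the fixed pattern, and we obtain a complete classification whenever it omits a letter of the alphabet. The dichotomy of [Rei02] and [Rei04] is the case in which the fixed pattern is a single variable.

The obstacle is that membership in the fixed language can force a word equation. For a suitable equation, every solution can be rearranged so that one particular variable has no letter of its own. That variable cannot be marked, however many letters are available.

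## 2 Definitions and Preliminary Results

The terminal alphabet $\Sigma$ is finite or countably infinite, and $X$ is a disjoint, countably infinite set of variables. We write $e$ for the empty word, $|w|$ for the length of $w$, $w[i]$ for its $i$th letter, $|w|_A$ for the number of occurrences of the symbol $A$, and $\operatorname{alph}(w)$ for the set of symbols in $w$. A non-empty word is *primitive* if it is not a power of a shorter word.

A *pattern* is a non-empty word over $\Sigma\cup X$. It is *terminal-free* if it lies in $X^+$. The set of variables of $\alpha$ is $\operatorname{var}(\alpha)$. A *substitution* is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ that fixes all terminals, and $L(\alpha)$ is the set of all words $\sigma(\alpha)$. The languages of terminal-free patterns form the class $\mathrm{ePAT}_{\mathrm{tf}}$. We call a terminal-free pattern *succinct* if no shorter terminal-free pattern has the same language.

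For a pattern $\beta$, called the *filter*, let
$$\mathrm{ePAT}_{\mathrm{tf}}[\beta]:=\{L(\alpha)\cap L(\beta)\mid \alpha\in X^+\}\setminus\{\emptyset\}.$$
We call $\beta$ *repetitive* if it has at least one variable and each of its variables occurs at least twice. A terminal-free $\beta$ is repetitive iff $L(\beta)\ne\Sigma^*$.

**Fact 1** ([JSSY95])**.** *Let $|\Sigma|\ge2$ and $\alpha,\alpha'\in X^+$. Then $L(\alpha')\subseteq L(\alpha)$ iff $\alpha'$ is a morphic image of $\alpha$.*

In particular, an equivalent succinct pattern can be computed from any terminal-free pattern.

A *text* for a non-empty language $L$ is an infinite sequence that lists exactly the words of $L$. A class is in LIM-TEXT if some computable strategy, reading longer and longer initial parts of any text for any language of the class, converges to a description of that language. For $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$, a description is a pattern $\alpha$, interpreted as $L(\alpha)\cap L(\beta)$. A *telltale* for $L$ in a class is a finite set $T\subseteq L$ such that no $L'$ in the class satisfies $T\subseteq L'\subsetneq L$.

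**Fact 2** ([Ang80])**.** *An effectively indexed family of non-empty languages with uniformly decidable membership is in* LIM-TEXT *iff a telltale for each language can be effectively enumerated from its index.*

**Fact 3** ([Rei02])**.** *If $|\Sigma|=2$, then $L(x_1^2x_2^2x_3^2)$ has no telltale in $\mathrm{ePAT}_{\mathrm{tf}}$.*

Our negative result holds for a much more generous criterion, which combines teams (cf. [Smi82]) with semantic convergence up to finitely many errors (cf. [CL82]). A *team* is a finite set of arbitrary functions from finite sequences of words to languages. It *weakly learns* a class if, for every $L$ in the class and every text for $L$, some member outputs a finite variant of $L$ on all but finitely many initial parts of the text. Every class in LIM-TEXT is weakly learned by a team of one.

We need the following standard properties of words (cf. [Lot83]).

**Fact 4.** *Two words commute iff they are powers of a common word. Cyclic shifts of a primitive word are primitive. A word with periods $\ell$ and $\ell'$ and length at least $\ell+\ell'$ has period $\gcd(\ell,\ell')$.*

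An equality $\sigma(\alpha)=w$ divides $w$ into the images of the symbols of $\alpha$. We call the at most $|\alpha|-1$ dividing points *cuts*. Our last preliminary is a form of the cut-counting argument behind Fact 1 (cf. [Fil88], [JSSY95]).

**Definition 1.** Let $\mathtt a,\mathtt b\in\Sigma$ be distinct, and let $\Delta$ be a finite alphabet. A *$(k,D)$-code* is a morphism $h:\Delta^*\to\Sigma^*$ that maps each letter to a product of $k$ *segments* $\mathtt a\mathtt b^j\mathtt a$, where all $k|\Delta|$ exponents $j$ are distinct and greater than $D$. An *encoding* of $G\in\Delta^+$ arises from $h(G)$ by inserting a word of length at most $D$ at each end and between any two consecutive segments.

**Lemma 1.** *Let $w$ be an encoding of $G$, and let $\sigma(\alpha)=w$ with $\alpha\in X^+$. Call a segment* intact *if none of its occurrences in $w$ has a cut in its interior.*

1. *At most $|\alpha|-1$ segments are not intact.*
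2. *Suppose that one intact segment is chosen for each letter of $\Delta$. For a variable $x$, list the occurrences of chosen segments in $\sigma(x)$ from left to right, and let $\psi(x)\in\Delta^*$ be the corresponding sequence of letters. Then $\psi(\alpha)=G$.*

*In particular, if $k\ge|\alpha|$, then $G$ is a morphic image of $\alpha$.*

*Proof.* Segments begin and end with $\mathtt a$, and the inserted words are too short to contain $\mathtt b^{D+1}$. Hence the only occurrences of segments in $w$ are those inherited from $h(G)$. They do not overlap, so each cut affects at most one segment. This proves 1.

Every occurrence of a chosen segment lies within the image of one symbol of $\alpha$. Read from left to right, these occurrences spell $G$. This proves 2. □

## 3 On the Learnability of $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$

Over three or more letters, the terminal-free E-pattern languages *contained* in $L(\beta)$ are learnable, since they form a subclass of $\mathrm{ePAT}_{\mathrm{tf}}$. One might expect the same of the intersections with $L(\beta)$, at least for large alphabets. Our main result shows that this fails for every repetitive filter.

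**Theorem 1.** *Let $|\Sigma|\ge2$, and let $\beta$ be a repetitive pattern, with or without terminals. Then no team weakly learns $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$. In particular, $\mathrm{ePAT}_{\mathrm{tf}}[\beta]\notin$* LIM-TEXT.

For the other filters with variables, the discontinuity between two and three letters persists as long as a marker is available.

**Theorem 2.** *Let $\beta$ be a pattern in which some variable occurs exactly once.*

1. *If $|\Sigma|=2$, then $\mathrm{ePAT}_{\mathrm{tf}}[\beta]\notin$* LIM-TEXT.
2. *If $|\Sigma|\ge3$ and some letter of $\Sigma$ does not occur in $\beta$, then $\mathrm{ePAT}_{\mathrm{tf}}[\beta]\in$* LIM-TEXT.

The proofs are given in Sections 3.1 and 3.2. Together, the theorems yield the following classification. It covers all terminal-free filters and, over an infinite alphabet, all filters with variables.

**Corollary 1.** *Let $|\Sigma|\ge2$, and let $\beta$ be a pattern that has a variable and omits a letter of $\Sigma$. Then $\mathrm{ePAT}_{\mathrm{tf}}[\beta]\in$* LIM-TEXT *iff $|\Sigma|\ge3$ and some variable occurs exactly once in $\beta$.*

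**Corollary 2.** *The class $\{L(\alpha)\cap L(\beta)\mid\alpha,\beta\in X^+\}$ is in* LIM-TEXT *iff $|\Sigma|=1$.*

*Proof.* The class contains $\mathrm{ePAT}_{\mathrm{tf}}[xx]$, which settles the case $|\Sigma|\ge2$. Over one letter, the terminal-free E-pattern languages correspond to the non-zero submonoids of $(\mathbb N,+)$, since all such submonoids are finitely generated. They are closed under intersection, and they are learnable by [Mit98]. □

### 3.1 Proof of the Main Result

We proceed in three steps. First we give a word equation that prevents one variable from being marked, although its image may have to be arbitrarily long. Then we show that every repetitive filter can enforce this equation. Finally, we use $d$ copies of the equation to defeat teams with $d$ members.

**Definition 2.** Fix $d\ge1$. For $1\le i\le d$, let $V_i:=\{p_i,q_i,s_i,x_i,y_i\}$ be pairwise disjoint sets of five variables, and let
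$$\begin{aligned}
\pi_i&:=x_i\,p_i\,p_i\,y_i,\\
\lambda_i&:=\pi_i\,q_i\cdot(p_iq_i)\,s_i\cdot(p_is_i)\,\pi_i,\\
\rho_i&:=\pi_i\,q_i\cdot s_i\,(p_iq_i)\cdot\pi_i\,(p_is_i).
\end{aligned}$$

Corresponding factors between the dots have images of equal length under every morphism $\sigma$. Therefore $\sigma(\lambda_i)=\sigma(\rho_i)$ holds iff
$$\sigma(p_iq_i)\text{ commutes with }\sigma(s_i)\quad\text{and}\quad\sigma(p_is_i)\text{ commutes with }\sigma(\pi_i).\tag{$\star$}$$
For the same reason, $\sigma(\lambda_1\cdots\lambda_d)=\sigma(\rho_1\cdots\rho_d)$ holds iff $(\star)$ holds for every $i$.

**Lemma 2.** *Let $\sigma(\lambda_i)=\sigma(\rho_i)$. Then there is a morphism $\sigma'$, differing from $\sigma$ at most on $x_i$ and $y_i$, such that $\sigma'(\pi_i)=\sigma(\pi_i)$ and*
$$\operatorname{alph}(\sigma'(y_i))\subseteq\operatorname{alph}(\sigma'(p_iq_i)).$$

*Proof.* If $\sigma(p_i)=e$, put $\sigma'(x_i):=\sigma(x_iy_i)$ and $\sigma'(y_i):=e$. Otherwise $\sigma(p_iq_i)$ and $\sigma(p_is_i)$ are non-empty. By $(\star)$ and Fact 4,
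$$\operatorname{alph}(\sigma(y_i))\subseteq\operatorname{alph}(\sigma(\pi_i))\subseteq\operatorname{alph}(\sigma(p_is_i))\subseteq\operatorname{alph}(\sigma(p_iq_i)),$$
and we can take $\sigma':=\sigma$. □

Thus $y_i$ never needs a letter that is absent from $p_iq_i$. We next show that it may nevertheless need a much longer image.

Let $\Delta:=\{a_1,b_1,\dots,a_d,b_d\}$ be an auxiliary alphabet. For a vector $\mathbf n=(n_1,\dots,n_d)$ of positive integers, define the morphism $\theta_{\mathbf n}$ by
$$p_i\mapsto a_i,\qquad q_i\mapsto b_i,\qquad s_i\mapsto(a_ib_i)^{n_i},\qquad x_i\mapsto e,\qquad y_i\mapsto b_i(a_ib_i)^{n_i-1}.$$
Both $\pi_i$ and $p_is_i$ are mapped to $r_i:=a_i(a_ib_i)^{n_i}$. Hence $(\star)$ holds, and $\lambda_i$ and $\rho_i$ have the common image
$$g_i:=r_i\;b_i\;(a_ib_i)^{n_i+1}\;r_i\,r_i.$$
Put $g_{\mathbf n}:=g_1\cdots g_d$. The word $g_i$ begins with $a_i$ and contains $b_ib_i$ exactly once, so it is primitive. The same argument applies to $g_{\mathbf n}$. The word $r_i$ is primitive as well, since its prefix $a_ia_i$ does not recur and it contains $b_i$.

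**Lemma 3.** *If $\psi(\lambda_1\cdots\lambda_d)=\psi(\rho_1\cdots\rho_d)=g_{\mathbf n}$, then $\psi$ agrees with $\theta_{\mathbf n}$ on $V_1\cup\dots\cup V_d$.*

*Proof.* The morphism $\psi$ satisfies $(\star)$ for all $i$. If $\psi(\pi_i)=e$, then $\psi(p_i)=e$, and $(\star)$ gives $\psi(\lambda_i)=\psi(q_is_i)^2$. Otherwise $\psi(\lambda_i)$ begins and ends with non-overlapping occurrences of $\psi(\pi_i)$. So every non-empty $\psi(\lambda_i)$ has the form $fuf$ with $f\ne e$.

The indices of the letters of $g_{\mathbf n}$ do not decrease from left to right. Hence a factor $fuf$ lies inside a single word $g_j$. As the $d$ factors $\psi(\lambda_i)$ cover the $d$ words $g_j$, we obtain $\psi(\lambda_i)=g_i$ for all $i$.

Now fix $i$ and omit it from the notation. Since $g$ is not a square, $\psi(\pi)$ is a non-empty proper prefix and suffix of $g$. It ends with $b$ and therefore begins with $aab$. The factor $aa$ occurs in $g$ only at the beginning of the three displayed copies of $r$, so $\psi(\pi)\in\{r,rr\}$. As $rr$ is not a prefix of $g$, we have $\psi(\pi)=r$. It follows that
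$$\psi(q\cdot pqs\cdot ps)=b\,(ab)^{n+1}\,r.$$
By $(\star)$ and the primitivity of $r$, we have $\psi(ps)=r^j$ for some $j\ge0$. Comparing lengths gives
$$|\psi(q)|+j(2n+1)=2n+2,$$
so $j\le1$.

*Case A: $j=0$.* Then $b(ab)^{n+1}r=\psi(q)^2$. The two halves of this word are $(ba)^{n+1}$ and $br$, and only the second contains $aa$. This is a contradiction.

*Case B: $j=1$.* Then $\psi(q)=b$ and $\psi(p)\,b\,\psi(s)=(ab)^{n+1}$. Thus $\psi(p)$ is a non-empty common prefix of $(ab)^{n+1}$ and $r$. Hence $\psi(p)=a$ and $\psi(s)=(ab)^n$. Finally, $r=\psi(x)\,aa\,\psi(y)$ forces $\psi(x)=e$ and $\psi(y)=b(ab)^{n-1}$. □

These two lemmata already settle the simplest instance. The argument uses Reidenbach's *inverse substitutions* (cf. [Rei02]), which turn the letters of sample words into new variables.

*Example 1.* Let $d=1$, omit the index, and identify $a,b$ with two letters of $\Sigma$. The pattern $\lambda_1\rho_1$ has five variables and length 28. Its image under a substitution is a square iff $(\star)$ holds. Let $L$ be the set of squares in its language, and let $T=\{w_1,\dots,w_t\}\subseteq L$ contain a non-empty word.

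For each $w_j$, choose a generating substitution $\sigma_j$ as in Lemma 2. Let $\iota_j$ rename the letters injectively as new variables, with disjoint sets of variables for different $j$. Put
$$\phi(z):=\iota_1(\sigma_1(z))\cdots\iota_t(\sigma_t(z))\qquad(z\in V_1).$$
The squares in $L(\phi(\lambda_1\rho_1))$ form a language between $T$ and $L$. Every variable of $\phi(y)$ occurs in $\phi(pq)$. So, under any substitution, the image of $\phi(y)$ is at most $|\phi(y)|$ times as long as that of $\phi(pq)$. By Lemma 3, this language misses the word $g_{(n)}^2\in L$ whenever $n>|\phi(y)|$. Hence $L$ has no telltale in $\mathrm{ePAT}_{\mathrm{tf}}[xx]$.

An arbitrary repetitive filter need not compare any prescribed parts of a word. To make it enforce the equation, we arrange that a violation creates many factors that occur only once. Counting factors against cuts is familiar from inexpressibility proofs for word equations (cf. [KMP00]).

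For the rest of this section, fix a repetitive $\beta$ and put $N:=|\beta|$. Erasing all variables of $\beta$ except one, say $z$, leaves a pattern
$$u_0\,z\,u_1\,z\cdots z\,u_m,\qquad 2\le m\le N,\quad u_0,\dots,u_m\in\Sigma^*.$$

**Definition 3.** Let $z_0,\dots,z_m$ be new variables, and let $M:=10N+10$. Put
$$\lambda:=z_0\cdots z_m\,\lambda_1\cdots\lambda_d,\qquad\rho:=z_0\cdots z_m\,\rho_1\cdots\rho_d,$$
$$\delta:=\lambda^M\prod_{j=1}^{N}\bigl(\rho\,\lambda^{10j}\,\rho\,\lambda^M\bigr).$$
Let $K$ be the total number of factors $\lambda$ and $\rho$ in this expression for $\delta$. We define the terminal-free pattern
$$\alpha:=z_0\,\delta\,z_1\prod_{j=2}^{m}\bigl(\lambda^K z_j\bigr).$$

**Lemma 4.** *Let $\beta'$ be a repetitive pattern of length at most $N$, over any terminal alphabet. If $\sigma(\alpha)\in L(\beta')$, then $\sigma(\lambda)=\sigma(\rho)$.*

*Proof.* Put $w:=\sigma(\alpha)$ and $\ell:=|\sigma(\lambda)|=|\sigma(\rho)|$. Assume that $\sigma(\lambda)\ne\sigma(\rho)$, so that $\ell\ge1$.

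By a *piece* of $w$ we mean the image of one of the $2N$ factors $\rho$ of $\delta$, or of one of the $m+1$ occurrences of variables $z_j$ displayed in the definition of $\alpha$. Each piece has length at most $\ell$, and consecutive pieces are separated by a power of $\sigma(\lambda)$. The *offset* of a piece is the number of letters preceding it. The two pieces enclosing the factor $\lambda^{10j}$ form the *$j$th pair*. Their offsets differ by $(10j+1)\ell$. The offsets of two distinct pieces that do not form a pair differ by at least $M\ell$.

Call a position $i\le|w|-\ell$ a *break* if $w[i]\ne w[i+\ell]$. If $i$ has distance greater than $\ell$ from all offsets, then $i$ and $i+\ell$ lie in the same power of $\sigma(\lambda)$, and $i$ is not a break. Hence each break is within distance $\ell$ of the offset of exactly one piece, to which we assign it. Every piece coming from $\rho$ has a break assigned to it, since it directly follows the different word $\sigma(\lambda)$ of the same length.

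Consequently, the distance between two consecutive breaks is

- at most $2\ell$, if they are assigned to the same piece;
- between $(10j-1)\ell$ and $(10j+3)\ell$, if they are assigned to the two pieces of the $j$th pair;
- at least $(M-2)\ell=(10N+8)\ell$, in all other cases.

These ranges are pairwise disjoint. For each $j$, exactly one pair of consecutive breaks $i_j<i'_j$ has its distance in the range belonging to $j$: the last break of the first piece and the first break of the second piece.

Let $f_j:=w[i_j]\cdots w[i'_j+\ell]$. Every occurrence of $f_j$ in $w$ yields two consecutive breaks at distance $i'_j-i_j$, the first of them at its starting position. So $f_j$ occurs exactly once. Moreover, $f_1,\dots,f_N$ have length at least 2 and do not overlap.

Now consider a substitution that maps $\beta'$ to $w$. No $f_j$ lies within the image of a terminal, because $|f_j|\ge2$. No $f_j$ lies within the image of a variable, because that variable occurs twice. Hence each $f_j$ has a cut in its interior. This requires $N$ cuts, but there are at most $N-1$. □

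**Lemma 5.** *If $\psi(\alpha)=g_{\mathbf n}^{mK}$, then $\psi$ agrees with $\theta_{\mathbf n}$ on $V_1\cup\dots\cup V_d$.*

*Proof.* Lemma 4, applied to $\beta'=z^m$ over $\Delta$, gives $\psi(\lambda)=\psi(\rho)$. With $\ell:=|\psi(\lambda)|$ we have
$$mK|g_{\mathbf n}|=mK\ell+|\psi(z_0\cdots z_m)|\qquad\text{and}\qquad|\psi(z_0\cdots z_m)|\le\ell.$$
Thus $\ell\le|g_{\mathbf n}|\le2\ell$. The factor $\psi(\lambda)^K$ of $g_{\mathbf n}^{mK}$ has periods $\ell$ and $|g_{\mathbf n}|$, and its length is at least $3\ell\ge\ell+|g_{\mathbf n}|$. By Fact 4, it has period $\gcd(\ell,|g_{\mathbf n}|)$. It also contains a cyclic shift of the primitive word $g_{\mathbf n}$, so this period equals $|g_{\mathbf n}|$.

Hence $\ell=|g_{\mathbf n}|$, all $\psi(z_j)$ are empty, and $\psi(\lambda)=\psi(\rho)=g_{\mathbf n}$. The claim follows from Lemma 3. □

We now apply the construction of Example 1 to one set $V_i$ at a time. Reserve pairwise disjoint infinite sets of variables $X_1,\dots,X_d$, all disjoint from $\operatorname{var}(\alpha)$, and write $\mathbf 1:=(1,\dots,1)$. A morphism $\phi_i$ is *admissible for $V_i$* if

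- it maps $V_i$ into $X_i^*$ and fixes all other variables, and
- some morphism $\eta_i:X_i^*\to\Delta^*$ satisfies $\eta_i(\phi_i(z))=\theta_{\mathbf 1}(z)$ for all $z\in V_i$.

For $0\le k\le d$, a *language of level $k$* is a language $L(\alpha_k)\cap L(\beta)$ with $\alpha_k=\phi_k(\cdots\phi_1(\alpha)\cdots)$, where each $\phi_i$ is admissible for $V_i$. In particular, $\alpha_0=\alpha$.

**Lemma 6.** *Let $1\le k\le d$, let $L$ be a language of level $k-1$, and let $T\subseteq L$ be finite. Then there is a language $L'$ of level $k$ such that $T\subseteq L'\subseteq L$ and $L\setminus L'$ is infinite.*

*Proof.* Write $L=L(\alpha_{k-1})\cap L(\beta)$ and $\alpha_{k-1}=\Phi(\alpha)$, where $\Phi=\phi_{k-1}\circ\dots\circ\phi_1$. Let $T=\{w_1,\dots,w_t\}$, and choose substitutions $\sigma_j$ with $\sigma_j(\alpha_{k-1})=w_j$.

Lemma 4 applies to $\sigma_j\circ\Phi$. Since $\Phi$ fixes $V_k$, it gives $\sigma_j(\lambda_k)=\sigma_j(\rho_k)$. The variables $x_k$ and $y_k$ occur in $\alpha_{k-1}$ only within factors $\pi_k$. By Lemma 2, we may therefore assume that
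$$\operatorname{alph}(\sigma_j(y_k))\subseteq\operatorname{alph}(\sigma_j(p_kq_k)).$$
This inclusion also holds for $\sigma_0:=\theta_{\mathbf 1}$.

Let $\iota_0,\dots,\iota_t$ be injective renamings of letters as variables of $X_k$, with pairwise disjoint ranges. Define
$$\phi_k(z):=\iota_0(\sigma_0(z))\,\iota_1(\sigma_1(z))\cdots\iota_t(\sigma_t(z))\qquad(z\in V_k),$$
and let $\phi_k$ fix all other variables. Undoing $\iota_j$ and erasing the other variables of $X_k$ maps $\phi_k(z)$ to $\sigma_j(z)$. For $j=0$, this shows that $\phi_k$ is admissible. For $j\ge1$, if we use $\sigma_j$ on the variables outside $X_k$, it shows that $\alpha_k:=\phi_k(\alpha_{k-1})$ generates $w_j$. Hence $L':=L(\alpha_k)\cap L(\beta)$ has level $k$ and satisfies $T\subseteq L'\subseteq L$.

Every variable of $\phi_k(y_k)$ occurs in $\phi_k(p_kq_k)$. With $C:=|\phi_k(y_k)|$, every morphism $\chi$ therefore satisfies
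$$|\chi(\phi_k(y_k))|\le C\,|\chi(\phi_k(p_kq_k))|.\tag{$\star\star$}$$

It remains to find infinitely many words in $L\setminus L'$. Let $h$ be an $(|\alpha_k|,2N)$-code on $\Delta$. For $n>C$, let $\mathbf n$ have entry $n$ in position $k$ and entry 1 elsewhere. Define the substitution $\tau$ by $\tau(z_j):=u_j$ for $0\le j\le m$ and by $\tau:=h\circ\theta_{\mathbf n}$ on $V_1\cup\dots\cup V_d$. Put $v_n:=\tau(\alpha)$. We claim:

a) $v_n\in L(\beta)$;

b) $v_n\in L(\alpha_{k-1})$;

c) $v_n\notin L(\alpha_k)$.

*ad a)* Since $\tau(\lambda)=\tau(\rho)$, we have $v_n=u_0fu_1f\cdots fu_m$ with $f=\tau(\lambda)^K$.

*ad b)* Apply $h\circ\eta_i$ to the variables of $X_i$ for $i<k$, and apply $\tau$ to the remaining variables of $\alpha_{k-1}$. The result is $v_n$, because $\theta_{\mathbf n}$ and $\theta_{\mathbf 1}$ agree on $V_i$ for $i<k$.

*ad c)* The word $v_n$ arises from $h(g_{\mathbf n}^{mK})$ by inserting words of the forms $u_0\cdots u_m$, $u_ju_0\cdots u_m$ and $u_m$ at the ends and between segments. These have length at most $2N$, so $v_n$ is an encoding of $g_{\mathbf n}^{mK}$. Suppose that $v_n\in L(\alpha_k)$. By Lemma 1, some morphism $\chi$ maps $\alpha_k$ to $g_{\mathbf n}^{mK}$. By Lemma 5, $\chi\circ\phi_k\circ\Phi$ agrees with $\theta_{\mathbf n}$ on $V_k$. Then $(\star\star)$ reads $2n-1\le2C$, which contradicts $n>C$.

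The lengths of the words $v_n$ are unbounded, so $L\setminus L'$ is infinite. □

We finish by iterating the locking sequence argument of Blum and Blum (cf. [BB75]).

*Proof of Theorem 1.* Suppose that a team with $d$ members weakly learns $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$, and let $L$ be in this class. Say that a finite sequence of words of $L$ *locks* a member on $L$ if that member outputs a finite variant of $L$ on the sequence and on all of its finite extensions within $L$.

Every finite sequence within $L$ has an extension within $L$ that locks some member on $L$. Otherwise, for any member, we could always extend the current sequence so that its output is not a finite variant of $L$. Doing this for all members in cyclic order, and appending the next word of an enumeration of $L$ after each step, would produce a text on which all members fail.

Use the above construction with this value of $d$. The language $L_0$ of level 0 is non-empty, by Lemma 6 with $T=\emptyset$. Choose a non-empty sequence $t_0$ that locks a member $S_0$ on $L_0$. For $k=1,\dots,d$, apply Lemma 6 to $L_{k-1}$ and the set of words in $t_{k-1}$, and call the resulting language $L_k$. Then extend $t_{k-1}$ within $L_k$ to a sequence $t_k$ that locks a member $S_k$ on $L_k$.

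Since $L_d\subseteq\dots\subseteq L_0$, the sequence $t_d$ extends $t_k$ within $L_k$. So $S_k(t_d)$ is a finite variant of $L_k$ for every $k$. Any two of the languages $L_k$ differ in infinitely many words. Hence $S_0,\dots,S_d$ are $d+1$ distinct members, a contradiction. □

### 3.2 Proof of Theorem 2

Let $\beta$ have a variable that occurs exactly once. Erasing all other variables shows that $u\Sigma^*v\subseteq L(\beta)$ for words $u,v$ such that $uv$ consists of the terminals of $\beta$. Such a filter preserves the inclusion order.

**Lemma 7.** *Let $|\Sigma|\ge2$ and $\alpha,\alpha'\in X^+$. Then $L(\alpha')\cap L(\beta)\subseteq L(\alpha)\cap L(\beta)$ iff $L(\alpha')\subseteq L(\alpha)$.*

*Proof.* The *if* part is clear. For the converse, let $h$ be an $(|\alpha|,|\beta|)$-code on $\operatorname{var}(\alpha')$, and substitute $u\,h(x)\,v$ for each variable $x$ of $\alpha'$. The resulting word lies in $L(\alpha')\cap L(\beta)$, hence in $L(\alpha)$, and it is an encoding of $\alpha'$. By Lemma 1, $\alpha'$ is a morphic image of $\alpha$. □

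*Proof of Theorem 2.* Let $|\Sigma|=2$. By Fact 3 and Lemma 7, $L(x_1^2x_2^2x_3^2)\cap L(\beta)$ has no telltale in $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$. So part 1 follows from Fact 2.

For part 2 we adapt the marker method of [Rei04]. We use more segments than that paper does, which lets us locate the marker by counting cuts. Let $\mathtt c$ be a letter that does not occur in $\beta$, and let $\mathtt a,\mathtt b$ be two other letters. Given a terminal-free pattern, compute an equivalent succinct pattern $\alpha$, and put $n:=|\alpha|$.

Every morphism $\psi$ with $\psi(\alpha)=\alpha$ is the identity on $\operatorname{var}(\alpha)$. Indeed, if $\psi$ erased a variable, deleting this variable from $\alpha$ would give a shorter equivalent pattern, by Fact 1. So $\psi$ erases no variable. By comparing lengths, it maps each variable to a single variable, and hence to itself.

Let $h$ be a $(2n,|\beta|)$-code on $\operatorname{var}(\alpha)$. For $x\in\operatorname{var}(\alpha)$, obtain $w_x$ from $\alpha$ by substituting $u\,h(y)\,v$ for each variable $y$, with one letter $\mathtt c$ inserted after the $n$th segment of $h(x)$. Then $w_x$ is an encoding of $\alpha$, it lies in $L(\alpha)\cap L(\beta)$, and $|w_x|_{\mathtt c}=|\alpha|_x$.

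We claim that every $\sigma$ with $\sigma(\alpha)=w_x$ satisfies
$$|\sigma(x)|_{\mathtt c}=1\qquad\text{and}\qquad|\sigma(y)|_{\mathtt c}=0\ \text{ for all }y\in\operatorname{var}(\alpha)\setminus\{x\}.$$
By Lemma 1, every variable has an intact segment. Moreover, $h(x)$ has an intact segment $f$ among its first $n$ segments and an intact segment $f'$ among its last $n$. Apply part 2 of Lemma 1 twice, choosing $f$ for $x$ the first time and $f'$ the second time. Both resulting morphisms fix $\alpha$, so both are the identity.

Hence $\sigma(x)$ contains each of $f$ and $f'$ exactly once. Both occur exactly $|\alpha|_x$ times in $w_x$. So the image of the $i$th occurrence of $x$ covers the $i$th occurrences of $f$ and $f'$, and thus the letter $\mathtt c$ between them. Since $|w_x|_{\mathtt c}=|\alpha|_x$, the claim follows.

Now let $T:=\{w_x\mid x\in\operatorname{var}(\alpha)\}$, and suppose that
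$$T\subseteq L(\alpha')\cap L(\beta)\subseteq L(\alpha)\cap L(\beta)$$
for some $\alpha'\in X^+$. By Lemma 7 and Fact 1, $\alpha'=\phi(\alpha)$ for a morphism $\phi$. For each $x$, choose $\tau$ with $\tau(\alpha')=w_x$, and apply the claim to $\tau\circ\phi$. The variable $x'$ of $\phi(x)$ whose image contains $\mathtt c$ occurs exactly once in $\phi(x)$ and in no $\phi(y)$ with $y\ne x$.

The morphism that maps each $x'$ to $x$ and erases all other variables therefore maps $\alpha'$ to $\alpha$. So $L(\alpha')=L(\alpha)$, and $T$ is a telltale. As $T$ is computable from the given pattern, Fact 2 completes the proof. □

The assumption that $\beta$ omits a letter cannot simply be dropped.

*Example 2.* Let $\Sigma=\{\mathtt a_1,\dots,\mathtt a_k\}$ with $k\ge3$, and let $\beta:=\mathtt a_1^2\cdots\mathtt a_k^2\,x$. The language $L(\beta)=L(x)\cap L(\beta)$ belongs to $\mathrm{ePAT}_{\mathrm{tf}}[\beta]$. Given a non-empty finite set $T\subseteq L(\beta)$, rename the letters of its words as variables, using disjoint sets for different words, and concatenate the results. This gives a repetitive terminal-free pattern $\alpha'$ with $T\subseteq L(\alpha')\ne\Sigma^*$. By Lemma 7, $L(\alpha')\cap L(\beta)\subsetneq L(\beta)$. Thus $L(\beta)$ has no telltale.

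For alphabets with at least two letters and filters with variables, this leaves one case unclassified: $\Sigma$ is finite with at least three letters, all of them occur in $\beta$, and some variable occurs exactly once in $\beta$.
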